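# Contamination-Free Experiments on Networks: A Kadison–Singer Theorem with Conflicts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study a platform on which several analysts experiment on the same network. Treating a node exposes its neighborhood, and two treatments contaminate each other when their neighborhoods meet. Erturk and Turkel [8] model this externality by charging an analyst for every exposed unit. They bound regret through the information matrix of the exposed units, and they select those units with a greedy heuristic. We ask how much information the analysts must give up to avoid contaminating one another altogether.

They need give up almost none, provided that their plans stay below an explicit local capacity and that no single treatment carries much of an analyst's information or budget. Under these conditions, all plans can be realized at once with disjoint neighborhoods. The loss has no further dependence on the number of analysts, covariates or units, or on the degrees.

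This follows from a Kadison–Singer theorem for graphs. Attach to each vertex of a graph of maximum degree $\Delta$ a positive semidefinite matrix of trace at most $\varepsilon$, and suppose that these matrices sum to the identity. If $\Delta\le(1-\eta)r$, we show that there is a **proper** $r$-coloring in which every color class sums to $I/r$, up to an error
$$O_\eta\big(\sqrt{\varepsilon/r}+\varepsilon\big).$$
This order is optimal even for a graph with no edges. We also show that exactly $\Delta+1$ colors suffice to give every class a $1-\delta$ fraction of its share in every direction, once $\varepsilon\le c(\delta)/(\Delta+1)$. These are existence results, and we do not bound running time.

Our framework connects three literatures. Ego-cluster and independent-set designs [6, 16] prevent interference by separating experimental units. The theorem of Marcus, Spielman and Srivastava [15] and its higher-rank extensions [5, 11] balance matrices without conflicts, and selector theorems [4] allow conflicts that form disjoint blocks. Equitable and strong colorings [1, 3, 10] allow arbitrary conflicts, but balance counts or scalar weights. To our knowledge, no earlier theorem gives dimension-free matrix balance under an arbitrary conflict graph with $O(\Delta)$ colors.

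The proof halves the graph repeatedly, as in Alon [1]. Each split must balance matrices and degrees at unrelated accuracies. Kathuria's higher-rank theorem [13] could supply a qualitative form of our result, but it would tie the matrix error of a split to a power of the degree, however small $\varepsilon$ is. We therefore prove the rounding lemma that we need. Joint matrix and scalar balancing is also studied by Ercan [7].

Our matrix potential adapts those of Ezeunala and Jiang [9] and Kathuria [12], which rest on Lehner's formula [14]. Our degree potential uses standard exponential weights [2]. We control these weights through the top eigenvalue of a Gram matrix, an idea we recall from 2026 work of Guo, Fang and Lu on the Komlós problem.

## 2 Model

The network is an undirected graph on $N$ units. Write $N[i]$ for the neighborhood of $i$, including $i$ itself, and $d_i=|N[i]|$. The exposure $e_i$ is the treated fraction of $N[i]$.

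Analysts are indexed by $\alpha$. Each has its own covariates $x_i\in\mathbb R^k$ and its own parameters, and we omit $\alpha$ when discussing one analyst. As in [8], outcomes follow
$$Y_i=\beta^Tx_i+\Gamma^Tx_i\,e_i+\xi_i,$$
with independent $\xi_i\sim N(0,\sigma^2)$. We take $\beta$ to be known and use one observation per exposed unit.

A *design* gives each analyst a treated set $S_\alpha$. It is *contamination-free* if the neighborhoods of all treatments, within and across analysts, are pairwise disjoint. All treatments can then run simultaneously. Every exposed unit sees exactly one of them and has $e_i=1/d_i$. Treating $j$ contributes the information
$$\mathcal I^\alpha_j=\sum_{i\in N[j]}x_ix_i^T/d_i^2 .$$
Analyst $\alpha$ obtains the information matrix $\hat Q_\alpha=\sum_{j\in S_\alpha}\mathcal I^\alpha_j$ and exposes $\hat C_\alpha=\sum_{j\in S_\alpha}d_j$ units.

A *plan* is a fractional design $p^\alpha\in[0,1]^N$. Its intended information and budget are
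$$Q_\alpha=\sum_jp^\alpha_j\,\mathcal I^\alpha_j,\qquad C_\alpha=\sum_jp^\alpha_jd_j .$$
We assume $Q_\alpha\succ0$. The *load* at node $j$ is the total planned weight that conflicts with it:
$$\mathrm{load}(j)=\sum_\alpha\ \sum_{l:\,N[l]\cap N[j]\ne\emptyset}p^\alpha_l .$$

After experimenting, an analyst computes the least squares estimate $\hat\Gamma$. It then deploys an allocation $\pi$ with at most $D$ treated nodes that maximizes $\hat\Gamma^Tv(\pi)$, where $v(\pi)=\sum_ix_ie_i(\pi)$. Its regret is
$$R=\max_\pi\Gamma^Tv(\pi)-\Gamma^Tv(\hat\pi).$$

## 3 Regret Analysis

All matrices below are real and symmetric, and $\|\cdot\|$ is the operator norm. For matrices $A_i$ indexed by the vertices of a graph, write $A(U)=\sum_{i\in U}A_i$. Our main result is the following.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $K_\eta$ with the following property. Let $G$ be a finite graph on $V$ with maximum degree at most $(1-\eta)r$, where $r$ is a positive integer. Let $A_i\succeq0$ satisfy $\operatorname{tr}A_i\le\varepsilon$ for $i\in V$. Then $V$ can be partitioned into independent sets $V_1,\dots,V_r$ such that, for every $a$,*
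$$\Big\|A(V_a)-\frac{A(V)}r\Big\|\le K_\eta\Big(\sqrt{\frac{\varepsilon\|A(V)\|}{r}}+\varepsilon\Big).$$

The lower bound on each class, which is what matters for estimation, survives with the least possible number of colors.

**Corollary 2.** *For every $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. Let $G$ have maximum degree $\Delta$, and let $r\ge\Delta+1$. If $A_i\succeq0$, $A(V)=I$ and $\operatorname{tr}A_i\le c(\delta)/r$, then $G$ has a proper $r$-coloring with $A(V_a)\succeq(1-\delta)I/r$ for every $a$.*

For networks with uneven degrees, the useful form is a rounding theorem.

**Corollary 3.** *Let $A_i\succeq0$ with $\operatorname{tr}A_i\le\varepsilon$. Let $p\in[0,1]^V$ satisfy $p_i+\sum_{j\sim i}p_j\le1-\eta$ for every $i$, and put $M=\sum_ip_iA_i$. Then some independent set $S$ satisfies*
$$\|A(S)-M\|\le K_\eta\big(\sqrt{\varepsilon\|M\|}+\varepsilon\big).$$

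To state the consequence for regret, let $g$ be a standard Gaussian vector and define
$$\mathcal W(Q)=\mathbb E\max_\pi v(\pi)^TQ^{-1/2}g .$$
As we verify below, $\sigma\mathcal W(Q)$ bounds the expected regret of an analyst with information matrix $Q$.

**Theorem 4.** *Suppose that, whenever $p^\alpha_j>0$,*
$$\mathrm{load}(j)\le1-\eta\qquad\text{and}\qquad\operatorname{tr}(Q_\alpha^{-1}\mathcal I^\alpha_j)+d_j/C_\alpha\le\varepsilon .$$
*Suppose also that $\delta=K_\eta(\sqrt\varepsilon+\varepsilon)<1$. Then there is a contamination-free design in which every analyst has*
$$(1-\delta)Q_\alpha\preceq\hat Q_\alpha\preceq(1+\delta)Q_\alpha,\qquad|\hat C_\alpha-C_\alpha|\le\delta C_\alpha,\qquad\mathbb E R_\alpha\le\frac{\sigma\,\mathcal W(Q_\alpha)}{\sqrt{1-\delta}} .$$

The proofs use two lemmas. The first splits a graph while balancing both matrices and degrees. The second colors a graph once its degree has become a constant.

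### 3.1 Rounding at Two Scales

**Lemma 5.** *There is an absolute constant $K$ with the following property. Let $u^0\in[-1,1]^n$, let $-B_j\preceq F_j\preceq B_j$ for $j\le n$, and put*
$$\nu^2=\Big\|\sum_j\operatorname{tr}(B_j)B_j\Big\| .$$
*Let $\mathcal R$ be a finite family of subsets of $[n]$, called rows. Suppose that each row has at most $\Delta$ elements and each index lies in at most $\Delta$ rows, where $\Delta\ge1$. Then some $s\in\{-1,1\}^n$ satisfies*
$$\Big\|\sum_j(s_j-u^0_j)F_j\Big\|\le K\nu,\qquad\Big|\sum_{j\in R}(s_j-u^0_j)\Big|\le K\sqrt{\Delta\log(2\Delta)}\quad\text{for all }R\in\mathcal R .$$

We will use the following counting fact three times.

> **Fact.** If $\mathcal Q$ is a positive semidefinite quadratic form on $\mathbb R^J$ whose diagonal entries are at most $m_j$, then $\mathcal Q(h)\le8\sum_jm_jh_j^2$ on a subspace of codimension at most $|J|/8$.

Indeed, $\mathcal Q$ ignores coordinates with $m_j=0$. After the other coordinates are rescaled, its trace is at most $|J|$, so at most $|J|/8$ eigenvalues exceed $8$.

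**Proof of Lemma 5.** Replace $F_j$ by $F_j\oplus(-F_j)$ and $B_j$ by $B_j\oplus B_j$. This doubles $\nu^2$, and it now suffices to bound the largest eigenvalue. We may assume $\nu>0$: otherwise all $F_j$ vanish, and we can substitute any nonzero matrices. Let $d$ be the dimension.

*Step 1: the state and the potentials.* We maintain a point $u\in[-1,1]^n$, a set $L$ of live coordinates, a subset $J\subseteq L$, and a matrix $H$. Coordinates outside $L$ are fixed at $\pm1$. Initially,
$$u=u^0,\qquad L=[n],\qquad J=\{j:B_j\ne0\},\qquad H=-\sum_ju^0_jF_j .$$
We preserve the inequality
$$\sum_j(s_j-u^0_j)F_j\preceq H+\sum_{j\in J}s_jF_j\tag{1}$$
for every $s\in[-1,1]^n$ that agrees with $u$ outside $L$.

Put $c=3200$ and $\theta=\nu^2/d$, and define
$$\mathcal S_u(Z)=\sum_{j\in J}c(2-u_j^2)\operatorname{tr}(B_jZ)\,B_j .$$
The matrix potential is
$$\Phi(u)=\min\Big\{t+\theta\operatorname{tr}Z\ :\ Z\succ0,\ \ H+\sum_{j\in J}u_jF_j+Z^{-1}+\mathcal S_u(Z)\preceq tI\Big\}.\tag{2}$$
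An upper bound on the objective bounds $t$, $Z$ and $Z^{-1}$, uniformly in $u$. Hence the minimum is attained, and the sublevel sets of $\Phi$ are closed. The choice $Z=I/\nu$ shows that initially $\Phi\le\Phi_0:=(2c+2)\nu$.

For the rows, put $\lambda=\frac1{176}\sqrt{\log(2\Delta)/\Delta}$ and $\kappa=88\lambda^2$, so that $2\kappa\le\lambda$. Include each row twice, once with each sign $\tau_R=\pm1$, and give it the weight
$$w_R(u)=\exp\Big(\tau_R\lambda\sum_{j\in R}(u_j-u^0_j)+\kappa\sum_{j\in R}(1-u_j^2)\Big).$$
Call $R$ *open* if $|R\cap L|\ge8$. Let $\mathbf 1_R\in\mathbb R^L$ be the indicator of $R\cap L$. The row potential $\Psi(u)$ is the largest eigenvalue of
$$M(u)=\frac1n\mathbf 1\mathbf 1^T+\sum_{R\text{ open}}w_R(u)\,\mathbf 1_R\mathbf 1_R^T .$$
Bounding the row sums of $M$ shows that initially $\Psi\le\Psi_0:=3\Delta^2e^{\kappa\Delta}$.

*Step 2: phases.* Suppose $|L|\ge8$. Keep $L$, $J$ and $H$ fixed, and vary the live coordinates over $[-1,1]$. Among points with $\Phi\le\Phi_0$ and $\Psi\le\Psi_0$, move to one that maximizes $\sum_ju_j^2$. Let $(t,Z)$ be optimal in (2) there, and put $b_j=\operatorname{tr}(B_jZ)$. Steps 3–5 show that one of the following cases occurs.

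* **Some $j\in L$ has $|u_j|=1$.** Remove $j$ from $L$. If $j\in J$, also remove it from $J$ and add $u_jF_j$ to $H$. The pair $(t,Z)$ stays feasible, and $\Psi$ does not increase.
* **Some $j\in J$ has $cb_j\ge2$.** Remove $j$ from $J$ and add $B_j$ to $H$, but keep $j$ live. The pair $(t,Z)$ stays feasible because $u_jF_j+c(2-u_j^2)b_jB_j\succeq B_j$.

Both operations preserve (1). The second pays in advance for any later value of $u_j$, leaving that coordinate free to serve the rows.

After at most $2n$ phases, $|L|<8$. Give the remaining coordinates arbitrary signs. Since $\|F_j\|\le\|B_j\|\le\nu$, (1) and (2) yield
$$\sum_j(s_j-u^0_j)F_j\preceq(\Phi_0+14\nu)I .$$
While a row is open, $w_R\le\Psi_0$ for both signs, so its discrepancy is at most
$$\lambda^{-1}\log\Psi_0=O\big(\sqrt{\Delta\log(2\Delta)}\big).$$
Once a row is not open, its discrepancy changes by at most $14$. This gives both conclusions of the lemma.

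It remains to rule out that $|u_j|<1$ for all $j\in L$ and $cb_j<2$ for all $j\in J$. Assume that this happens. Dots will denote derivatives along a direction $h\in\mathbb R^L$.

*Step 3: directions that respect $\Phi$.* Program (2) is convex and strictly feasible. Its optimality conditions give a multiplier $P\succeq0$ with
$$Z^{-1}PZ^{-1}=\mathcal S_u(P)+\theta I.\tag{3}$$
Thus $P\succ0$, and by complementary slackness the constraint in (2) holds with equality.

The derivative of this constraint in $Z$ is the self-adjoint map
$$\Lambda(X)=\mathcal S_u(X)-Z^{-1}XZ^{-1}.$$
It is invertible. To see this, note that a kernel element is a fixed point of the order-preserving map $X\mapsto Z\mathcal S_u(X)Z$. By (3), this map sends $P$ below $\gamma P$ for some $\gamma<1$, so its iterates tend to zero.

By the implicit function theorem, equality in the constraint defines a smooth $Z(u)$ near the current point, with $t$ fixed. The function $f(u)=t+\theta\operatorname{tr}Z(u)$ is an upper bound on $\Phi$ and equals it at the current point.

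For $j\in J$, put $a_j=\operatorname{tr}(B_jP)$ and $y_j=\dot b_j/b_j$. Both $a_j$ and $b_j$ are positive. Define
$$|h|_*^2=\sum_{j\in J}a_jb_jh_j^2,\qquad W=Z^{-1}\dot ZZ^{-1},\qquad\mathcal E(X)=\operatorname{tr}(PXZX).$$
Differentiating the constraint once gives
$$W=\sum_{j\in J}h_jF_j+\sum_{j\in J}g_jB_j,\qquad g_j=cb_j\big(-2u_jh_j+(2-u_j^2)y_j\big).\tag{4}$$
Here $g$ depends linearly on $h$, and $|g_j|\le4|h_j|+4|y_j|$.

Differentiating twice gives
$$2WZW+\Lambda(\ddot Z)-\sum_{j\in J}\big(2ch_j^2b_j+4cu_jh_j\dot b_j\big)B_j=0 .$$
Take the trace against $P$, and use $\Lambda(P)=-\theta I$. We obtain
$$\tfrac12\ddot f\le\mathcal E(W)-c|h|_*^2+2c\,|h|_*\,|y|_* .\tag{5}$$

Next we bound $y$. By Cauchy–Schwarz,
$$\dot b_j^2=\operatorname{tr}(B_jZWZ)^2\le b_j\operatorname{tr}(B_jZWZWZ).$$
By (3), $\sum_{j\in J}ca_jB_j\preceq\mathcal S_u(P)\preceq Z^{-1}PZ^{-1}$. Summing over $j$ therefore gives
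$$c|y|_*^2\le\mathcal E(W).\tag{6}$$

The form $\mathcal E(X)=\|Z^{1/2}XP^{1/2}\|_{\mathrm F}^2$ is positive semidefinite. Writing $F_j=B_j^{1/2}T_jB_j^{1/2}$ with $\|T_j\|\le1$ shows that $\mathcal E(F_j)\le a_jb_j$. Likewise $\mathcal E(B_j)\le a_jb_j$.

Apply the Fact to the two sums in (4). After imposing at most $|J|/4$ linear conditions on $h$, we have
$$\sqrt{\mathcal E(W)}\le\sqrt8\,(|h|_*+|g|_*)\le5\sqrt8\,|h|_*+4\sqrt{8/c}\,\sqrt{\mathcal E(W)} .$$
Since $4\sqrt{8/c}=1/5$, this implies $\mathcal E(W)\le\frac{625}2|h|_*^2\le\frac c9|h|_*^2$. Then (5) and (6) give
$$\tfrac12\ddot f\le-\tfrac29c\,|h|_*^2 .$$
Impose also $\dot f=0$. Either $\ddot f<0$, or $h$ vanishes on $J$ and $f$ is constant along $h$. In both cases, small steps along $\pm h$ do not increase $\Phi$.

*Step 4: directions that respect $\Psi$.* The matrix $M$ has positive entries. Its top eigenvalue is therefore simple, with a positive unit eigenvector $z$. Because $|L|\ge8$ and open rows have at least eight live elements,
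$$8\operatorname{tr}M\le\mathbf 1^TM\mathbf 1\le|L|\Psi .$$
As $M\succeq0$, at most $|L|/4$ eigenvalues exceed $\Psi/2$. Require $\dot Mz$ to be orthogonal to their eigenvectors, which include $z$. Then $\dot\Psi=0$, and the second-order formula for a simple eigenvalue gives
$$\ddot\Psi\le z^T\ddot Mz+4\|\dot Mz\|^2/\Psi .$$

For open rows, define
$$\mu_R=w_R\langle\mathbf 1_R,z\rangle^2>0,\qquad\ell_R=\sum_{j\in R\cap L}(\tau_R\lambda-2\kappa u_j)h_j .$$
Let $m_j$ be the sum of $\mu_R$ over open rows containing $j$. We have
$$\dot w_R=w_R\ell_R,\qquad\ddot w_R=w_R\Big(\ell_R^2-2\kappa\sum_{j\in R\cap L}h_j^2\Big).$$
The matrix with columns $\sqrt{w_R}\,\mathbf 1_R$ has squared norm at most $\Psi$. Hence $\|\dot Mz\|^2\le\Psi\sum_R\mu_R\ell_R^2$, and so
$$\ddot\Psi\le5\sum_R\mu_R\ell_R^2-2\kappa\sum_{j\in L}m_jh_j^2 .$$

The form $\sum_R\mu_R\ell_R^2$ has diagonal entries at most $4\lambda^2m_j$. By the Fact, at most $|L|/8$ further conditions ensure
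$$\ddot\Psi\le(160\lambda^2-176\lambda^2)\sum_{j\in L}m_jh_j^2 .$$
Either $\ddot\Psi<0$, or $h$ vanishes on all open rows and $M$ is constant along $h$. In both cases, small steps along $\pm h$ do not increase $\Psi$.

*Step 5: the contradiction.* We have imposed at most $5|L|/8+1<|L|$ linear conditions. Some $h\ne0$ satisfies them all. Small steps along $h$ and $-h$ stay in the cube and increase neither potential. One of them increases $\sum_ju_j^2$, contradicting the choice of $u$. ∎

### 3.2 Coloring at Bounded Degree

**Lemma 6.** *For every positive integer $\rho$ there is $K'_\rho$ with the following property. Let a graph on $U$ have maximum degree less than $\rho$, and let $A_i\succeq0$ with $\operatorname{tr}A_i\le\varepsilon$. Then there is a proper $\rho$-coloring whose classes satisfy*
$$\|A(U_a)-A(U)/\rho\|\le K'_\rho\sqrt{\varepsilon\|A(U)\|}.$$

**Proof.** Partition $U$ into $\rho$ independent sets and process them in order. Give each vertex $j$ an independent, uniformly random ordering $\omega_j$ of the colors. When processed, it takes the first color in this ordering that no earlier neighbor has taken.

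The resulting coloring $\chi$ is always proper. Each $\chi(i)$ depends only on orderings within distance $\rho$ of $i$, and by symmetry it is uniformly distributed. Thus the block-diagonal matrix
$$X=\bigoplus_{a=1}^\rho A(\chi^{-1}(a))$$
has expectation $\bigoplus_aA(U)/\rho$. We will fix the orderings while changing the conditional expectation of $X$ only slightly.

A ball of radius $2\rho$ has at most $n_\rho=\rho^{2\rho}$ vertices. We can therefore partition $U$ into $n_\rho$ groups so that, within each group, the balls $U(j)$ of radius $\rho$ are disjoint. We treat the groups one at a time.

For each $j$ in the current group, keep a set $\Omega_j$ of remaining orderings, with $\omega_j$ uniform on it. In one step, split every $\Omega_j$ that is not a singleton into nonempty parts $\Omega_j^+$ and $\Omega_j^-$. Put
$$u^0_j=\frac{|\Omega_j^+|-|\Omega_j^-|}{|\Omega_j|}.$$
Each $\chi(i)$ depends on at most one member of the group. Consequently, keeping the parts $\Omega_j^{s_j}$ changes the conditional expectation of $X$ by exactly $\sum_j(s_j-u^0_j)F_j$, where
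$$F_j=\frac12\bigoplus_a\sum_{i\in U(j)}\Big(\mathbb P[\chi(i)=a\mid\Omega_j^+]-\mathbb P[\chi(i)=a\mid\Omega_j^-]\Big)A_i .$$
These probabilities are also conditioned on all earlier choices.

Let $B_j=\bigoplus_aA(U(j))$. Then $-B_j\preceq F_j\preceq B_j$ and $\operatorname{tr}B_j\le\rho n_\rho\varepsilon$. Disjointness of the balls gives $\|\sum_jB_j\|\le\|A(U)\|$. Lemma 5, with no rows, provides a step that changes the conditional expectation by at most $K\sqrt{\rho n_\rho\varepsilon\|A(U)\|}$.

After at most $n_\rho\,\rho!$ steps, every ordering is fixed. Summing the changes proves the lemma. ∎

### 3.3 Proposed Construction and Proofs

In simple terms, we split the vertices and the palette in the same proportions until each palette has constant size. Early splits cause larger absolute errors, but those errors are shared among many colors.

**Proof of Theorem 1.** Start with the vertex set $V$ and a palette of $r$ colors. Let $r_0\ge2$ be a constant, depending on $\eta$, to be chosen below.

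Consider a set $U$ with a palette of size $\rho>r_0$. Suppose that its induced maximum degree $\deg(U)$ is less than $\rho$. Split the palette into sizes $\rho_+=\lceil\rho/2\rceil$ and $\rho_-=\lfloor\rho/2\rfloor$, both of which lie in $[\rho/3,2\rho/3]$.

Apply Lemma 5 with $F_j=B_j=A_j$ and $u^0_j=(\rho_+-\rho_-)/\rho$. Take as rows the neighborhoods in $G[U]$, with $\Delta=\rho$. Give the two palettes to the sets $U_\pm=\{j:s_j=\pm1\}$.

Write $M=A(U)/\rho$ and $M_\pm=A(U_\pm)/\rho_\pm$. Since $\nu^2\le\varepsilon\rho\|M\|$, the lemma gives
$$\frac{\deg(U_\pm)}{\rho_\pm}\le\frac{\deg(U)}\rho+2K\sqrt{\frac{\log(2\rho)}\rho},\tag{7}$$
$$\|M_\pm-M\|\le2K\sqrt{\frac{\varepsilon\|M\|}\rho}.\tag{8}$$

Along any branch, palette sizes decrease by a factor of at least $3/2$. We can therefore choose $r_0$ so that the increments in (7), summed over sizes $\rho>r_0$, total less than $\eta$. The initial ratio is at most $1-\eta$. Hence $\deg(U)<\rho$ throughout, and the recursion is well defined.

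Along a branch we also have $\sum\rho^{-1/2}\le6$. By (8),
$$\sqrt{\|M_\pm\|}\le\sqrt{\|M\|}+K\sqrt{\varepsilon/\rho}.$$
Every matrix $M$ in the recursion thus satisfies
$$\sqrt{\|M\|}\le b:=\sqrt{\|A(V)\|/r}+6K\sqrt\varepsilon .$$
Summing (8) now gives $\|M-A(V)/r\|\le12K\sqrt\varepsilon\,b$.

When $\rho\le r_0$, color $U$ by Lemma 6. Each class differs from $M$ by at most $K'_\rho\sqrt{\rho\varepsilon}\,b$. Different terminal sets have disjoint palettes, so the combined coloring is proper. The total error is $O_\eta(\sqrt\varepsilon\,b)$, as claimed. ∎

**Proof of Corollary 2.** Put $\eta=\delta/2$ and $r'=\max\{r,\lceil\Delta/(1-\eta)\rceil\}$. Since $\Delta+1\le r$, we have $r\le r'\le r/(1-\eta)$. Apply Theorem 1 with $r'$ colors. Writing $c=c(\delta)$, every class dominates
$$\frac{1-\eta-K_\eta(\sqrt c+c)}{r}\,I .$$
This is at least $(1-\delta)I/r$ when $c$ is small enough. Keep $r$ of the classes and add the other vertices to them greedily. This is possible because $r>\Delta$, and it can only increase the class sums. ∎

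**Proof of Corollary 3.** First let $p$ be rational, with common denominator $r$. Replace vertex $i$ by a clique of $rp_i$ copies, each carrying $A_i$. Join all copies of adjacent vertices.

The new graph has maximum degree at most $(1-\eta)r$, and its matrices sum to $rM$. Any color class from Theorem 1 contains at most one copy of each vertex and projects to the required independent set.

For general $p$, approximate from below by rational vectors. There are finitely many independent sets, so one of them works in the limit. ∎

**Proof of Theorem 4.** Form a graph on the pairs $(\alpha,j)$ with $p^\alpha_j>0$. Join two pairs when their neighborhoods intersect. Use one diagonal block for each analyst. Give $(\alpha,j)$ the matrix that is zero outside block $\alpha$ and, within that block, equals
$$Q_\alpha^{-1/2}\mathcal I^\alpha_jQ_\alpha^{-1/2}\ \oplus\ (d_j/C_\alpha).$$
These matrices have trace at most $\varepsilon$, and their $p$-weighted sum is the identity. Corollary 3 gives a contamination-free design with the stated bounds on $\hat Q_\alpha$ and $\hat C_\alpha$.

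For regret, fix an analyst and an optimal allocation $\pi^*$. By the choice of $\hat\pi$,
$$R\le(\hat\Gamma-\Gamma)^T\big(v(\hat\pi)-v(\pi^*)\big).$$
Since $\hat\Gamma-\Gamma\sim N(0,\sigma^2\hat Q^{-1})$, taking expectations gives $\mathbb ER\le\sigma\mathcal W(\hat Q)$.

Finally, $\hat Q^{-1}\preceq Q^{-1}/(1-\delta)$. Adding an independent centered Gaussian vector cannot decrease the expectation of a convex function. Hence $\mathcal W(\hat Q)\le\mathcal W(Q)/\sqrt{1-\delta}$. ∎

### 3.4 Examples and Sharpness

**Regular networks.** Suppose that $d_i=d$ for all $i$ and that there are $m$ analysts. Let $X$ be an analyst's $k\times N$ covariate matrix, of full row rank, and assume
$$x_i^T(XX^T)^{-1}x_i\le Lk/N\quad\text{for all }i,$$
with common bounds $k$ and $L$ across analysts. Take the uniform plans $p^\alpha_j=C/(Nd)$. Each analyst has budget $C$ and intends to collect a $C/N$ share of $XX^T/d^2$.

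The load is at most $mCd/N$, and we may take $\varepsilon=(Lk+1)d/C$. Theorem 4 therefore applies, with error at most a given $\delta<1$, whenever
$$mC\le\frac N{2d}\qquad\text{and}\qquad C\ge\frac{K''Lkd}{\delta^2},$$
for an absolute constant $K''$. There is no factor $\log(mk)$, as a matrix concentration bound would introduce.

For fixed $L$ and $\delta$, both conditions have the right order in the worst case.

* On disjoint cliques of size $d$, with covariates constant on each clique, identifying $\Gamma$ requires exposing $kd$ units.
* On disjoint copies of the $s\times s$ rook's graph, $d=2s-1$ and any two neighborhoods in one copy meet. A contamination-free design then exposes at most $4N/d$ units in total.

**The error in Theorem 1.** Both terms are necessary even when $G$ has no edges. For the term $\varepsilon$, take at least one and at most $r/2$ scalars equal to $\varepsilon$. A nonempty class then has error at least $\varepsilon/2$.

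For the square-root term, let $r\ge2$ and $n\ge4$. Index the matrices by the edges of the complete graph on $n$ points, with
$$A_{ij}=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T/n .$$
They have trace $\varepsilon=2/n$ and sum to a projection $\Pi$ of rank $n-1$. The largest class has average degree $\bar d\ge(n-1)/r$. Its Laplacian has trace $n\bar d$, and the square of that Laplacian has trace at least $n(\bar d^2+\bar d)$. The error $E=A(V_a)-\Pi/r$ therefore satisfies
$$\operatorname{tr}E^2\ge\frac{(\bar d-n/r)^2}n+\frac{\bar d}n-\frac1{r^2}\ge\frac1{4r}.$$
Hence $\|E\|\ge\sqrt{\varepsilon/(8r)}$.

**The thresholds.** Disjoint cliques show that the number of colors in Corollary 2 cannot be reduced. They also show that the load threshold $1$ in Corollary 3 cannot be raised. The trace bound in Corollary 2 has the right order, since fewer than $r$ equal scalars leave a class empty.

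The load condition is sufficient on every graph, but particular graphs can support larger plans. Also, $K_\eta$ grows as $\eta\to0$. We do not know whether the two-sided bound of Theorem 1 holds at exactly $r=\Delta+1$ with a constant independent of $\Delta$.
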